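\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\supp}{supp}

\title{Learning Optimal Transport with Minibatches:\\
Sharp Rates for the Limits of Reflow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Flow-based generative models are often trained on noise and data that have been
paired by optimal transport inside minibatches. When this pairing is alternated
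with reflow, the limit couplings are $N$-cyclically monotone, where $N$ is the
batch size, but they need not be optimal. How large must $N$ be for them to be
nearly optimal? We determine the worst case up to universal constants. For a
Gaussian latent distribution in dimension $d\ge2$ and an arbitrary target with
finite variance, the excess transport cost, relative to the optimal covariance,
is of order $N^{-2}$ whatever the dimension. The mean distance to the optimal
map, relative to the standard deviation of the target, is of order
$\min\{1,\sqrt d/N\}$. Accuracy $\tau$ thus requires batches of size
$\Theta(\tau^{-1/2})$ for the cost and $\Theta(\sqrt d/\tau)$ for the map. The
cost bound holds for every latent distribution with convex support. For arbitrary
marginals, the worst fraction of the optimal covariance that is lost is exactly
$2/N$.
\end{abstract}

\section{Introduction}

Flow matching and rectified flows \cite{lipman,liu} learn a velocity field that
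carries a latent distribution to a data distribution. They are trained on a
coupling of the two. The optimal transport coupling is a natural choice, because
its trajectories are straight and can be integrated in one step, but it is
expensive to compute. Two substitutes are widely used. Reflow \cite{liu} replaces
a coupling by the one induced by its own flow. This never increases the transport
cost, but it can stall at a coupling that is not optimal \cite{hcd}. Minibatch
optimal transport \cite{fatras,pooladian,tong} solves an assignment problem inside
each batch of $N$ samples. Applied once, it can require batches of size
exponential in the dimension. Chambolle and Hertrich \cite{ch} recently studied
the alternation of the two operations. They proved that every limit point is
$N$-cyclically monotone: no re-pairing of $N$ points lowers the cost. Optimality
is the same property for all $N$ at once. How far from optimal can these limits be
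at a given batch size?

We answer this question for both the cost and the transport map, with upper and
lower bounds that match up to universal constants. To our knowledge, no rate had
been established for these limits. The upper bounds ask nothing of the target
beyond a finite second moment, so they cover multimodal and singular
distributions, whose optimal maps may be discontinuous. Our results are as
follows.
\begin{itemize}
\item If the latent distribution has convex support, every $N$-cyclically
monotone coupling attains at least a fraction $1-8/N^2$ of the optimal covariance
(Theorem~\ref{thm:cost}). The constant $8$ cannot be replaced by anything below
$\pi^2/2$. For arbitrary marginals the best possible fraction is $1-2/N$.

\item For a Gaussian latent distribution, the mean distance to the optimal map is
at most $8\min\{1,\sqrt d/N\}$ times the standard deviation of the target
(Theorem~\ref{thm:map}).

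\item This rate is attained for all $d\ge2$ and $N\ge2$
(Theorem~\ref{thm:lower}). When $1\ll N\le\sqrt d$, a fixed point can therefore
have almost optimal cost and yet send a constant fraction of the samples to the
wrong mode.

\item If the two-dimensional marginals of the target are singular, batches of
size two already force exact optimality (Proposition~\ref{prop:thin}).
\end{itemize}

\section{Background}

\subsection{Optimal transport}

Throughout, $N\ge2$ is an integer, $|\cdot|$ is the Euclidean norm, and the
\textbf{latent} distribution $\mu$ and the \textbf{target} distribution $\nu$ are
probability measures on $\RR^d$ with finite second moments. The set of their
couplings is $\Pi(\mu,\nu)$. For $(X,Y)\sim\gamma\in\Pi(\mu,\nu)$, we write
\[
\sigma^2\coloneqq\EE|Y-\EE Y|^2,\qquad
C(\gamma)\coloneqq\EE\ip{X-\EE X}{Y},\qquad
M\coloneqq\max_{\gamma'\in\Pi(\mu,\nu)}C(\gamma').
\]
We call $C(\gamma)$ the \textbf{covariance} of $\gamma$. Maximizing it is the same
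as minimizing the quadratic cost, since
\begin{equation}\label{eq:cost}
\EE|X-Y|^2-W_2^2(\mu,\nu)=2\big(M-C(\gamma)\big).
\end{equation}
The set $\Pi(\mu,\nu)$ is weakly compact and $C$ is continuous on it.

Suppose that $\mu=\cN(0,I_d)$. The Cauchy--Schwarz inequality gives
$M\le\sigma\sqrt d$. By Brenier's theorem \cite[Theorems 2.9 and 2.12]{villani},
the optimal coupling is unique. It is the law of $(X,T^\star(X))$, where the
\textbf{optimal map} $T^\star=\nabla\varphi$ is the a.e.\ unique gradient of a
convex function that pushes $\mu$ to $\nu$. Moreover, $\varphi$ is
$\mu$-integrable, its convex conjugate $\varphi^*$ is $\nu$-integrable, and
\begin{equation}\label{eq:duality}
M=\int\varphi\,d\mu+\int\varphi^*\,d\nu .
\end{equation}

\subsection{Reflow and minibatch couplings}

\paragraph{Rectification.}
Given $(X,Y)\sim\gamma$, let $X_t=(1-t)X+tY$. The coupling $\cR(\gamma)$ joins the
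two endpoints of the flow with velocity $\EE[Y-X\mid X_t=x]$. It has the same
marginals as $\gamma$, and $C(\cR(\gamma))\ge C(\gamma)$ \cite{liu}. Our upper
bounds use only these two properties. They also apply when $\cR$ is the identity,
that is, when pairs are only re-matched, as in \cite{puccetti,davtyan}.

\paragraph{Minibatch step.}
Draw $N$ independent pairs $(X_i,Y_i)$ from $\gamma$, and choose a permutation
$\pi$ that maximizes $\sum_i\ip{X_{\pi(i)}}{Y_i}$. The coupling $\cB_N(\gamma)$ is
the law of $(X_{\pi(i)},Y_i)$ for a uniformly random index $i$.
\textbf{Minibatch reflow} is the iteration
\begin{equation}\label{eq:iteration}
\gamma_{k+1}=\cR\big(\cB_N(\gamma_k)\big),\qquad\gamma_0\in\Pi(\mu,\nu).
\end{equation}

\subsection{Cyclic monotonicity of finite order}\label{sec:cyclic}

A set $\Gamma\subset\RR^d\times\RR^d$ is \textbf{$N$-cyclically monotone} if, for
all $(x_1,y_1),\dots,(x_N,y_N)\in\Gamma$,
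\begin{equation}\label{eq:cyclic}
\sum_{i=1}^N\ip{x_{i+1}-x_i}{y_i}\le0,\qquad\text{where }x_{N+1}=x_1 .
\end{equation}
Points may be repeated, so \eqref{eq:cyclic} also holds for shorter cycles. In
particular, $\Gamma$ is \textbf{monotone}: $\ip{x-x'}{y-y'}\ge0$ on $\Gamma$. The
sets that satisfy \eqref{eq:cyclic} for every $N$ are the subsets of
subdifferentials of convex functions \cite{rockafellar}. Finite orders are studied
in \cite{asplund,bartz}. We write $\Pi_N(\mu,\nu)$ for the set of couplings whose
support is $N$-cyclically monotone.

\begin{proposition}[Limit points, {\cite[Theorem 11]{ch}}]\label{prop:limit}
Every weak limit point of \eqref{eq:iteration} belongs to $\Pi_N(\mu,\nu)$.
\end{proposition}

Appendix~\ref{proof:limit} contains the short argument in our notation.

Conversely, call a map $T$ \textbf{strictly $N$-cyclically monotone} if its graph
satisfies \eqref{eq:cyclic} strictly whenever the $x_i$ are not all equal. If
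$\mu$ has no atoms, the law of $(X,T(X))$ is then a \textbf{fixed point} of
\eqref{eq:iteration}. Indeed, the identity is almost surely the only optimal
permutation of a batch. Also, $x\mapsto(1-t)x+tT(x)$ is injective for $t<1$, so
$Y-X$ is a function of $X_t$ and the flow follows the straight lines
$t\mapsto X_t$. Our Gaussian lower bounds are all fixed points of this kind.

\section{Optimality gaps}

\subsection{Definition and upper bounds}

We measure the distance to optimality in two ways.

\begin{definition}[Gap and map error]
For $(X,Y)\sim\gamma\in\Pi(\mu,\nu)$, the gap of $\gamma$ is
$\gap(\gamma)\coloneqq M-C(\gamma)$. When $\mu=\cN(0,I_d)$, its map error is
$\err(\gamma)\coloneqq\EE|Y-T^\star(X)|$.
\end{definition}

By \eqref{eq:cost}, the gap is half the excess transport cost. Our first result
bounds it independently of the dimension.

\begin{theorem}[Upper bound on the gap]\label{thm:cost}
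Let $\gamma\in\Pi_N(\mu,\nu)$.
\begin{enumerate}
\item \textbf{Arbitrary marginals:} $\gap(\gamma)\le 2M/N$.
\item \textbf{Convex support:} if $\supp\mu$ is convex, then
\[
\gap(\gamma)\le\frac{M}{1+\lfloor N^2/8\rfloor}\le\frac{8M}{N^2}.
\]
\end{enumerate}
\end{theorem}

We prove this in Appendix~\ref{proof:cost}. Alternating between $\gamma$ and an
optimal coupling produces a path along which each term of \eqref{eq:cyclic} equals
$\gap(\gamma)$ on average. We follow this path for about $N/2$ steps and then close
it into a cycle. Closing it at once costs an amount of order $M$. On a convex
support, the remaining points can be placed along two segments through the mean,
which lowers the closing cost to order $M/N$. Cutting long alternating cycles into
short ones is a classical device in matching algorithms \cite{hk,ps}. The sums
along the segments are discrete versions of Rockafellar's antiderivative
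\cite{rockafellar,bartz}.

To pass from the cost to the map, we use an inequality that holds for all
couplings and needs no regularity of $T^\star$.

\begin{proposition}[From the gap to the map error]\label{prop:gauss}
Let $\mu=\cN(0,I_d)$. Every $\gamma\in\Pi(\mu,\nu)$ satisfies
\[
\err(\gamma)\le\sqrt{2\pi\,M\,\gap(\gamma)}.
\]
\end{proposition}

\begin{theorem}[Upper bound on the map error]\label{thm:map}
Let $\mu=\cN(0,I_d)$ and $\gamma\in\Pi_N(\mu,\nu)$. Then
\[
\err(\gamma)\le\min\Big\{2\sigma,\ \frac{4\sqrt\pi\,M}{N}\Big\}
\le 8\,\sigma\,\min\Big\{1,\frac{\sqrt d}{N}\Big\}.
\]
\end{theorem}

Both statements are proved in Appendix~\ref{proof:map}. The dimension enters only
through $M$, which is at most the Gaussian width
$\EE\sup_{y\in\supp\nu}\ip{X}{y}$ of the data. For low-dimensional data, this
width can be much smaller than $\sigma\sqrt d$. By Proposition~\ref{prop:limit}
and compactness, the bounds of Theorems~\ref{thm:cost} and~\ref{thm:map} also hold
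for $\limsup_k\gap(\gamma_k)$ and $\limsup_k\err(\gamma_k)$, from any
initialization.

\subsection{Examples}

\paragraph{Rotations.}
Asplund \cite{asplund} observed that a planar rotation by an angle of at most
$\pi/N$ is $N$-cyclically monotone. This example shows that the rate $N^{-2}$ is
the right one.

\begin{proposition}[Gap of a rotation]\label{prop:rotation}
Let $d\ge2$ and $\mu=\cN(0,I_d)$. The supremum of $\gap(\gamma)/M$ over all
targets and all couplings induced by strictly $N$-cyclically monotone maps is at
least $1-\cos(\pi/N)$.
\end{proposition}

The computation is in Appendix~\ref{proof:examples}. The two bounds
$1-\cos(\pi/N)$ and $1/(1+\lfloor N^2/8\rfloor)$ are equal for $N=2$ and $N=3$.
Their ratio tends to $\pi^2/16$ as $N\to\infty$.

\paragraph{Finite supports.}
If a fixed set of latent samples is re-matched, the latent support is not convex.
The slower rate of Theorem~\ref{thm:cost} can then occur, with its exact constant.

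\begin{proposition}[Gap without convexity]\label{prop:finite}
The supremum of $\gap(\gamma)/M$ over all dimensions, all finitely supported
$\mu,\nu$ with $M>0$, and all $\gamma\in\Pi_N(\mu,\nu)$ equals $2/N$.
\end{proposition}

Appendix~\ref{proof:examples} gives the construction.

\paragraph{Thin targets.}
A rotation needs a target that fills two dimensions. When the target does not,
there is no gap at all.

\begin{proposition}[Exact optimality for thin targets]\label{prop:thin}
Let $\mu=\cN(0,I_d)$. Suppose that for all $i<j$, the joint law of the $i$-th and
$j$-th coordinates under $\nu$ is singular with respect to Lebesgue measure on
$\RR^2$. Then $\Pi_2(\mu,\nu)$ contains only the optimal coupling.
\end{proposition}

See Appendix~\ref{proof:thin}. For finitely supported $\nu$, this follows from the
theorem of Saks and Yu \cite{saksyu} that a monotone map with finite range on a
convex domain is cyclically monotone. Our condition also covers every target
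carried by a set of Hausdorff dimension less than two.

\subsection{Relation with a single minibatch step}

Analyses of minibatch couplings usually concern one step from the independent
coupling, $\cB_N(\mu\otimes\nu)$. This coupling approaches an optimal one as
$N\to\infty$ \cite{pooladian,chenlevine}, but slowly in high dimension. If
$\mu=\cN(0,I_d)$, each $Y_i$ is paired with one of $N$ Gaussian vectors that are
independent of it. The usual bound on a maximum of Gaussian variables then gives
\[
C\big(\cB_N(\mu\otimes\nu)\big)\le\sigma\sqrt{2\log N}.
\]
For $\nu=\mu$, we have $M=d$ and $\sigma=\sqrt d$, so one step needs
$N\ge e^{d/8}$ to reach half of the optimal covariance. By
Theorem~\ref{thm:cost}, the limits of the iteration reach half of it with $N=3$,
and $99\%$ of it with $N=29$, for every $d$ and every $\nu$.

\subsection{Relation with stability estimates}

If $T^\star$ is $L$-Lipschitz, it is known that
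$\EE|Y-T^\star(X)|^2\le2L\gap(\gamma)$ for every coupling \cite{gigli,linochetto}.
For a Gaussian latent distribution we then have $M\le Ld$, and
Theorem~\ref{thm:cost} bounds the root mean square error on $\Pi_N(\mu,\nu)$ by
$4L\sqrt d/N$. When $\sigma$ is comparable to $L\sqrt d$, this is a relative error
of order $1/N$. The additional factor $\sqrt d$ in Theorem~\ref{thm:map} comes
from targets that are less regular than this.

Without regularity, Carlier \cite{carlier} bounded the distance from $(X,Y)$ to the
graph of $\partial\varphi$ in terms of the gap. That distance allows $X$ to move,
so it does not by itself control $|Y-T^\star(X)|$ near a discontinuity. As in
\cite{carlier}, the proof of Proposition~\ref{prop:gauss} applies the
Fenchel--Young inequality at a perturbed point. We obtain that point from the
Gaussian rotation of Maurey and Pisier \cite{pisier}, which preserves $\mu$.

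\subsection{Lower bound on the map error}

Rotations have relative map error of order $1/N$ in every dimension. We now show
that a multimodal target can be worse by the full factor allowed by
Theorem~\ref{thm:map}.

\begin{theorem}[Lower bound on the map error]\label{thm:lower}
Let $d\ge2$, $N\ge2$ and $X\sim\cN(0,I_d)$. There is a strictly $N$-cyclically
monotone map $T$ such that the law $\nu$ of $T(X)$ has $0<\sigma<\infty$ and
\[
\PP\Big(|T(X)-T^\star(X)|\ge\frac{\sigma}{32}\Big)
\ge10^{-4}\min\Big\{1,\frac{\sqrt d}{N}\Big\}.
\]
Hence the worst value of $\err(\gamma)/\sigma$ over the limit points of minibatch
reflow is $\Theta(\min\{1,\sqrt d/N\})$, with universal constants.
\end{theorem}

The proof, in Appendix~\ref{proof:lower}, does not compute $T^\star$. We cut
$\RR^d$ into exponentially many cones, rotate them by an angle of order $1/N$, and
push them apart so that they become separate modes. Undoing the rotation improves
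the covariance by a known amount. We show that a re-pairing which keeps almost all
points in their own cones improves it by strictly less. The optimal map must
therefore change the mode of many points.

\section{Conclusion}

We determined how far the limits of minibatch reflow can be from optimal
transport. With a Gaussian latent distribution, the worst relative gap is of order
$N^{-2}$ and the worst relative map error is of order $\min\{1,\sqrt d/N\}$. A
batch size that is enough for a low transport cost may thus be too small to recover
the optimal map. These results concern the exact iteration at the population
level, and they do not bound the number of rounds. The lower bounds range over all
initializations, so the independent initialization could behave better. The exact
constant in the Gaussian gap, which lies asymptotically between $\pi^2/2$ and $8$,
also remains open.

\begin{thebibliography}{99}\small

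\bibitem{alberti} G.~Alberti. Rank one property for derivatives of functions with
bounded variation. \emph{Proc. Roy. Soc. Edinburgh Sect. A}, 1993.

\bibitem{aa} G.~Alberti and L.~Ambrosio. A geometrical approach to monotone
functions in $\RR^n$. \emph{Math. Z.}, 1999.

\bibitem{asplund} E.~Asplund. A monotone convergence theorem for sequences of
nonlinear mappings. \emph{Proc. Sympos. Pure Math.} 18, 1970.

\bibitem{bartz} S.~Bartz, H.~H.~Bauschke, J.~M.~Borwein, S.~Reich and X.~Wang.
Fitzpatrick functions, cyclic monotonicity and Rockafellar's antiderivative.
\emph{Nonlinear Anal.}, 2007.

\bibitem{bl} H.~J.~Brascamp and E.~H.~Lieb. On extensions of the Brunn--Minkowski
and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions,
and with an application to the diffusion equation. \emph{J. Funct. Anal.}, 1976.

\bibitem{carlier} G.~Carlier. Fenchel--Young inequality with a remainder and
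applications to convex duality and optimal transport. \emph{SIAM J. Optim.}, 2023.

\bibitem{ch} A.~Chambolle and J.~Hertrich. Limit points of reflow with minibatch
optimal transport. arXiv:2608.07042, 2026.

\bibitem{chenlevine} P.~Chen and S.~Levine. Scaling online optimal transport
minibatches for flow matching. arXiv:2610.18838, 2026.

\bibitem{davtyan} A.~Davtyan, L.~Dadi, V.~Cevher and P.~Favaro. Faster inference of
flow-based generative models via improved data-noise coupling. \emph{ICLR}, 2025.

\bibitem{eg} L.~C.~Evans and R.~F.~Gariepy. \emph{Measure Theory and Fine
Properties of Functions}. CRC Press, 1992.

\bibitem{fatras} K.~Fatras, Y.~Zine, R.~Flamary, R.~Gribonval and N.~Courty.
Learning with minibatch Wasserstein: asymptotic and gradient properties.
\emph{AISTATS}, 2020.

\bibitem{gigli} N.~Gigli. On H\"older continuity-in-time of the optimal transport
map towards measures along a curve. \emph{Proc. Edinb. Math. Soc.}, 2011.

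\bibitem{hcd} J.~Hertrich, A.~Chambolle and J.~Delon. On the relation between
rectified flows and optimal transport. \emph{NeurIPS}, 2025.

\bibitem{hk} J.~E.~Hopcroft and R.~M.~Karp. An $n^{5/2}$ algorithm for maximum
matchings in bipartite graphs. \emph{SIAM J. Comput.}, 1973.

\bibitem{linochetto} W.~Li and R.~H.~Nochetto. Quantitative stability and error
estimates for optimal transport plans. \emph{IMA J. Numer. Anal.}, 2021.

\bibitem{lipman} Y.~Lipman, R.~T.~Q.~Chen, H.~Ben-Hamu, M.~Nickel and M.~Le. Flow
matching for generative modeling. \emph{ICLR}, 2023.

\bibitem{liu} X.~Liu, C.~Gong and Q.~Liu. Flow straight and fast: learning to
generate and transfer data with rectified flow. \emph{ICLR}, 2023.

\bibitem{ps} S.~Pettie and P.~Sanders. A simpler linear time $2/3-\epsilon$
approximation for maximum weight matching. \emph{Inform. Process. Lett.}, 2004.

\bibitem{pisier} G.~Pisier. Probabilistic methods in the geometry of Banach spaces.
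In \emph{Probability and Analysis}, Lecture Notes in Math. 1206, 1986.

\bibitem{pooladian} A.-A.~Pooladian, H.~Ben-Hamu, C.~Domingo-Enrich, B.~Amos,
Y.~Lipman and R.~T.~Q.~Chen. Multisample flow matching: straightening flows with
minibatch couplings. \emph{ICML}, 2023.

\bibitem{puccetti} G.~Puccetti. An algorithm to approximate the optimal expected
inner product of two vectors with given marginals. \emph{J. Math. Anal. Appl.},
2017.

\bibitem{rockafellar} R.~T.~Rockafellar. Characterization of the subdifferentials
of convex functions. \emph{Pacific J. Math.}, 1966.

\bibitem{saksyu} M.~Saks and L.~Yu. Weak monotonicity suffices for truthfulness on
convex domains. \emph{ACM EC}, 2005.

\bibitem{tong} A.~Tong, K.~Fatras, N.~Malkin, G.~Huguet, Y.~Zhang,
J.~Rector-Brooks, G.~Wolf and Y.~Bengio. Improving and generalizing flow-based
generative models with minibatch optimal transport. \emph{TMLR}, 2024.

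\bibitem{villani} C.~Villani. \emph{Topics in Optimal Transportation}. AMS, 2003.

\end{thebibliography}

\appendix

\section{Proofs}

\subsection{Lemmas}

\begin{lemma}[Alternating path]\label{lem:path}
For every $\gamma\in\Pi(\mu,\nu)$, there are random pairs $(X_i,Y_i)_{i\ge0}$, each
of law $\gamma$, such that $\EE\ip{X_{i+1}-X_i}{Y_i}=\gap(\gamma)$ for all $i$.
\end{lemma}

\begin{proof}
Let $\gamma^\star$ be an optimal coupling, and draw $(X_0,Y_0)\sim\gamma$. Given
$Y_i$, draw $X_{i+1}$ from the conditional law of $\gamma^\star$. Given $X_{i+1}$,
draw $Y_{i+1}$ from the conditional law of $\gamma$. By induction,
$(X_i,Y_i)\sim\gamma$ and $(X_{i+1},Y_i)\sim\gamma^\star$. The expectation is
therefore $C(\gamma^\star)-C(\gamma)$.
\end{proof}

\begin{lemma}[Domain of a closed monotone set]\label{lem:domain}
Let $E$ be a Euclidean space and let $\Gamma\subset E\times E$ be closed and
monotone. Suppose that its projection on the first factor is dense in a convex set
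$K$ with interior $U\neq\emptyset$. Then the sets
$\Gamma(x)\coloneqq\{y:(x,y)\in\Gamma\}$, for $x\in U$, are nonempty, compact and
locally uniformly bounded. The function $x\mapsto\max_{y\in\Gamma(x)}\ip{x}{y}$ is
upper semicontinuous on $U$.
\end{lemma}

\begin{proof}
Fix $x\in U$. By density, there are $r>0$ and finitely many $(x_j,y_j)\in\Gamma$
such that the convex hull of the $x_j$ contains the closed ball of radius $2r$
around $x$. If $(x',y')\in\Gamma$ and $|x'-x|\le r$, monotonicity gives
\[
r|y'|\le\max_j\ip{x_j-x'}{y'}\le\max_j\ip{x_j-x'}{y_j}
\le\max_j\,(|x_j-x|+r)\,|y_j| .
\]
This is the local bound. The other claims follow by extracting convergent
subsequences, using the density of the projection and the closedness of $\Gamma$.
\end{proof}

In the next two lemmas, $d$ is even. We identify $\RR^d$ with $\mathbb{C}^{d/2}$
and let $J$ be multiplication by the imaginary unit. Thus $J$ is orthogonal,
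$\ip{x}{Jx}=0$, and $R_\alpha\coloneqq\cos\alpha\,I_d+\sin\alpha\,J$ is a rotation.

\begin{lemma}[Small rotations, \cite{asplund}]\label{lem:rotation}
If $0\le\alpha<\pi/N$, then $R_\alpha$ is strictly $N$-cyclically monotone.
\end{lemma}

\begin{proof}
Write $x_k=\sum_{r=0}^{N-1}c_r e^{2\pi\mathrm{i}rk/N}$ with
$c_r\in\mathbb{C}^{d/2}$. By Parseval's identity,
\[
\sum_{k=1}^N\ip{x_{k+1}-x_k}{R_\alpha x_k}
=N\sum_{r=1}^{N-1}|c_r|^2\big(\cos(2\pi r/N-\alpha)-\cos\alpha\big).
\]
Each angle $2\pi r/N-\alpha$ lies in $(\alpha,2\pi-\alpha)$. The sum is therefore
negative unless $c_1=\dots=c_{N-1}=0$, that is, unless all the $x_k$ are equal.
\end{proof}

Let $v_1,\dots,v_q$ be a maximal family of unit vectors at mutual distance at least
$1/2$. Put $h(x)\coloneqq\max_i\ip{v_i}{x}$, and let $i(x)$ be the smallest index
attaining the maximum. The function $h$ is convex, and $v_{i(x)}$ is a subgradient
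of $h$ at $x$.

\begin{lemma}[A rotation is partly a gradient on each cone]\label{lem:cones}
Let $X\sim\cN(0,I_d)$ and $I=i(X)$.
\begin{enumerate}
\item We have $0\le\EE\ip{v_I}{X}\le\sqrt d$ and $\EE\ip{v_I}{JX}=0$.
\item There are smooth functions $u_1,\dots,u_q$ on $\RR^d$ such that
\[
|u_i|\le100\sqrt d,\qquad
\|\nabla^2u_i\|_{\mathrm{op}}\le\frac{\sqrt d}{100},\qquad
\big(\EE|JX-\nabla u_I(X)|^2\big)^{1/2}\le\frac45\sqrt d .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $a\coloneqq\EE h(X)=\EE\ip{v_I}{X}$. By maximality, every unit vector is within
distance $1/2$ of some $v_i$. Hence $\frac78|x|\le h(x)\le|x|$. The Gaussian
Poincar\'e inequality gives $\operatorname{Var}|X|\le1$, so
$(\EE|X|)^2\ge d-1\ge d/2$. It follows that $a>0$ and
\[
\tfrac{49}{128}\,d\le a^2\le d .
\]
Since $R_tX$ has the law of $X$, the subgradient inequality gives, for every real
$t$,
\[
0=\EE[h(R_tX)-h(X)]\ge(\cos t-1)\,a+\sin t\;\EE\ip{v_I}{JX}.
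\]
Dividing by $|t|$ and letting $t\to0$ from both sides yields $\EE\ip{v_I}{JX}=0$.

For the second part, set $m_i\coloneqq\EE[\ip{Jv_i}{X}\mid I=i]$ and
$Z\coloneqq\ip{Jv_I}{X}-m_I$. Up to a null set, the event $I=i$ says that $X$ lies
in the convex cone $\{x:\ip{v_i}{x}=h(x)\}$, whose interior contains $v_i$. By the
Brascamp--Lieb inequality \cite{bl}, a standard Gaussian vector conditioned on a
convex set of positive measure has variance at most $1$ in every unit direction.
Thus $\EE Z^2\le1$. Define
\[
u_i(x)\coloneqq100\,a\,\sin\Big(\frac{\ip{Jv_i}{x}-m_i}{100}\Big).
\]
The first two bounds follow from $a\le\sqrt d$. Moreover,
$\nabla u_I(X)=a\cos(Z/100)\,Jv_I$. We have $\EE|X-av_I|^2=d-a^2$ and
$1-\cos z\le|z|$. The triangle inequality in $L^2$ then gives
\[
\big(\EE|JX-\nabla u_I(X)|^2\big)^{1/2}
\le\sqrt{d-a^2}+\frac{a}{100}
\le\Big(\sqrt{\tfrac{79}{128}}+\tfrac1{100}\Big)\sqrt d\le\frac45\sqrt d .
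\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:limit} (limit points)}
\label{proof:limit}

For independent pairs $(X_i,Y_i)\sim\gamma$, let
\[
\eta(\gamma)\coloneqq\EE\max_\pi\frac1N\sum_{i=1}^N\ip{X_{\pi(i)}-X_i}{Y_i}
=C(\cB_N(\gamma))-C(\gamma).
\]
The integrand is continuous and nonnegative. It is bounded by a multiple of
$\sum_i(|X_i|^2+|Y_i|^2)$, which is uniformly integrable over $\Pi(\mu,\nu)$
because the marginals are fixed. So $\eta$ is weakly continuous. We have
$C(\gamma_k)+\eta(\gamma_k)\le C(\gamma_{k+1})\le M$, and hence
$\eta(\gamma_k)\to0$. At a limit point $\gamma$, the integrand therefore vanishes on
$(\supp\gamma)^N$. Taking $\pi$ to be the cyclic shift gives \eqref{eq:cyclic}.
\qed

\subsection{Proof of Theorem~\ref{thm:cost} (upper bound on the gap)}
\label{proof:cost}

Translating $\mu$ changes neither \eqref{eq:cyclic} nor the covariances, so we
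assume that $\mu$ has mean zero. Write $C=C(\gamma)$ and $g=\gap(\gamma)=M-C$. Let
$(X_i,Y_i)$ be the path of Lemma~\ref{lem:path}. Almost surely, all its points lie
in $\supp\gamma$.

\paragraph{Arbitrary marginals.}
Let $(\tilde X,\tilde Y)\sim\gamma$ be independent of the path. Apply
\eqref{eq:cyclic} to the $N$ points
$(X_0,Y_0),\dots,(X_{N-2},Y_{N-2}),(\tilde X,\tilde Y)$:
\[
\sum_{i=0}^{N-3}\ip{X_{i+1}-X_i}{Y_i}
+\ip{\tilde X-X_{N-2}}{Y_{N-2}}+\ip{X_0-\tilde X}{\tilde Y}\le0 .
\]
By independence, each of the last two terms has expectation $-C$. Thus
$(N-2)g\le2C=2M-2g$, which is the first claim.

\paragraph{Convex support.}
For $N=2$ the claim is $g\le M$, which we just proved. Let $N\ge3$, and let $n$ be
an integer nearest to $N/4$. Then $n\ge1$, $m\coloneqq N-2n\ge1$, and
\[
mn=\frac{N^2-(N-4n)^2}{8}=\lfloor N^2/8\rfloor .
\]

Let $K=\supp\mu$, let $E$ be its linear span, and let $P$ be the orthogonal
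projection onto $E$. The mean $0$ lies in the interior $U$ of $K$ relative to $E$.
Otherwise, a nonzero linear form on $E$ would be nonnegative on $K$ with mean zero,
and would vanish on $K$. By convexity, $tx\in U$ for all $x\in K$ and $t\in[0,1)$.

Let $\Gamma$ be the closure of $\{(x,Py):(x,y)\in\supp\gamma\}$. It is
$N$-cyclically monotone, because $\ip{x'}{Py}=\ip{x'}{y}$ for $x'\in E$. Its first
projection is dense in $K$. By Lemma~\ref{lem:domain}, for each $z\in U$ we can
choose $T(z)\in\Gamma(z)$ maximizing $\ip{z}{\cdot}$. Define
\[
\Phi(x)\coloneqq\frac1n\sum_{j=0}^{n-1}\ip{x}{T(jx/n)},\qquad x\in K .
\]
The function $z\mapsto\ip{z}{T(z)}$ is upper semicontinuous, so $\Phi$ is Borel.
For $(x,y)\in\supp\gamma$, monotonicity gives
$\ip{x}{T(0)}\le\Phi(x)\le\ip{x}{y}$. Hence $\Phi$ is $\mu$-integrable.

Now consider the cycle in $\Gamma$ whose first coordinates are
\[
0,\ \tfrac1nX_0,\ \dots,\ \tfrac{n-1}nX_0,\quad
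X_0,\ X_1,\ \dots,\ X_m,\quad
\tfrac{n-1}nX_m,\ \dots,\ \tfrac1nX_m .
\]
The second coordinates are $PY_0,\dots,PY_m$ in the middle group, and the values of
$T$ in the other two groups. The cycle has $n+(m+1)+(n-1)=N$ points. In
\eqref{eq:cyclic}, the $n$ steps from $0$ to $X_0$ contribute $\Phi(X_0)$. The $n$
steps from $X_m$ back to $0$ contribute
\[
-\frac1n\ip{X_m}{Y_m}-\frac1n\sum_{j=1}^{n-1}\ip{X_m}{T(jX_m/n)}
=-\Phi(X_m)-\frac1n\ip{X_m}{Y_m-T(0)} .
\]
Therefore, almost surely,
\[
\sum_{i=0}^{m-1}\ip{X_{i+1}-X_i}{Y_i}
\le\Phi(X_m)-\Phi(X_0)+\frac1n\ip{X_m}{Y_m-T(0)} .
\]
Take expectations. The terms in $\Phi$ cancel because $X_0$ and $X_m$ have the same
law, and $\EE\ip{X_m}{T(0)}=0$. We obtain $mg\le C/n$, that is, $(1+mn)g\le M$.
Finally, $1+\lfloor N^2/8\rfloor\ge N^2/8$. \qed

\subsection{Proof of Proposition~\ref{prop:gauss} and Theorem~\ref{thm:map}
(upper bound on the map error)}\label{proof:map}

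Let $(X,Y)\sim\gamma$, $g=\gap(\gamma)$ and $\Delta=Y-\nabla\varphi(X)$. If $g=0$,
then $\Delta=0$ almost surely, by uniqueness of the optimal coupling. So assume
$g>0$. The pair $(-X,Y)$ is also a coupling of $\mu$ and $\nu$. This gives
$-C(\gamma)\le M$, and hence $g\le2M$.

Let $\xi\sim\cN(0,I_d)$ be independent of $(X,Y)$. For $t\in(0,\pi/2]$, define
\begin{align*}
X_\pm&\coloneqq\cos t\,X\pm\sin t\,\xi,\\
G&\coloneqq\varphi(X)+\varphi^*(Y)-\ip{X}{Y},\\
D_\pm&\coloneqq\varphi(X_\pm)-\varphi(X)-\ip{\nabla\varphi(X)}{X_\pm-X}.
\end{align*}
Convexity gives $D_\pm\ge0$. Both $X_+$ and $X_-$ have law $\mu$, and
$\EE\ip{\nabla\varphi(X)}{X}=M$. Together with \eqref{eq:duality}, this yields
\[
\EE G=g,\qquad\EE D_\pm=(1-\cos t)M,\qquad\EE\ip{\Delta}{X}=-g .
\]
The Fenchel--Young inequality at $(X_\pm,Y)$ reads
\[
0\le\varphi(X_\pm)+\varphi^*(Y)-\ip{X_\pm}{Y}=G+D_\pm-\ip{\Delta}{X_\pm-X}.
\]
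It holds for both signs, and $D_\pm\ge0$, so
\[
\sin t\,|\ip{\Delta}{\xi}|\le G+D_++D_-+(1-\cos t)\ip{\Delta}{X}.
\]
Since $\xi$ is independent of $\Delta$, we have
$\EE|\ip{\Delta}{\xi}|=\sqrt{2/\pi}\,\EE|\Delta|$. Taking expectations gives
\[
\sqrt{2/\pi}\,\sin t\;\EE|\Delta|\le2M-(2M-g)\cos t .
\]
Choose $\cos t=1-g/(2M)\in[0,1)$. The right-hand side becomes $2M\sin^2t$, and
$\sin^2t\le g/M$. Hence $\EE|\Delta|\le\sqrt{2\pi}\,M\sin t\le\sqrt{2\pi Mg}$, which
proves Proposition~\ref{prop:gauss}.

If $\gamma\in\Pi_N(\mu,\nu)$, Theorem~\ref{thm:cost} gives $g\le8M/N^2$, so
$\err(\gamma)\le4\sqrt\pi M/N$. We also have $\err(\gamma)\le2\sigma$, because $Y$
and $T^\star(X)$ both have law $\nu$. The last inequality of Theorem~\ref{thm:map}
follows from $M\le\sigma\sqrt d$ and $4\sqrt\pi<8$. \qed

\subsection{Proof of Propositions~\ref{prop:rotation} and~\ref{prop:finite}
(rotations and finite supports)}\label{proof:examples}

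\paragraph{Rotations.}
For $0<\alpha<\pi/N$ and $\beta>0$, let
$T(x)=(R_\alpha(x_1,x_2),\beta x_3,\dots,\beta x_d)$. This map is strictly
$N$-cyclically monotone, by Lemma~\ref{lem:rotation} and the identity
$\sum_i\ip{z_{i+1}-z_i}{z_i}=-\frac12\sum_i|z_{i+1}-z_i|^2$, valid for every cycle.
The optimal map is obtained by setting $\alpha=0$. Thus $M=2+\beta(d-2)$, and the
gap is $2(1-\cos\alpha)$. Let $\alpha\uparrow\pi/N$ and $\beta\downarrow0$.

\paragraph{Finite supports.}
The upper bound is Theorem~\ref{thm:cost}. For the lower bound, let $d>2N+1$ and
index the coordinates of $\RR^d$ by $\mathbb{Z}/d\mathbb{Z}$. Call a residue
\emph{far} if it has no representative in $[-N,N]$. Define
\[
\kappa(0)=0,\qquad\kappa(1)=1,\qquad
\kappa(r)=-\frac{N-2}{2}\ \text{ if $r$ is far},\qquad
\kappa(r)=-N\ \text{ otherwise}.
\]
Let $x_i$ be the $i$-th basis vector, let $y_i=\sum_j\kappa(j-i)x_j$, and let
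$\gamma$ be uniform on the pairs $(x_i,y_i)$. Then
$\ip{x_j-x_i}{y_i}=\kappa(j-i)$. So \eqref{eq:cyclic} says that
$\sum_k\kappa(r_k)\le0$ whenever $N$ residues $r_k$ sum to zero.

This is clear if some $\kappa(r_k)$ equals $-N$. Otherwise, every $r_k$ is $0$, $1$
or far, and there are three cases.
\begin{itemize}
\item If none is far, then all are $0$, because $N<d$.
\item If exactly one is far, it equals minus the number of ones. It then has a
representative in $[-N,N]$, so this case does not occur.
\item If at least two are far, the sum is at most $(N-2)-2\cdot\frac{N-2}2=0$.
\end{itemize}
Hence $\gamma\in\Pi_N(\mu,\nu)$.

Let $\bar\kappa$ be the average of $\kappa$. Then $C(\gamma)=-\bar\kappa$. Since
$\max\kappa=1$, pairing $y_i$ with $x_{i+1}$ is optimal, and $M=1-\bar\kappa$. As
$d\to\infty$, we have $\bar\kappa\to-(N-2)/2$, and
$\gap(\gamma)/M=1/(1-\bar\kappa)\to2/N$. \qed

\subsection{Proof of Proposition~\ref{prop:thin} (thin targets)}\label{proof:thin}

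We use three published facts.
\begin{enumerate}
\item[(a)] A monotone set with domain $\RR^d$ is single-valued almost everywhere.
The resulting map $T$ has locally bounded variation, and its derivative $DT$ is a
matrix-valued measure with $\ip{z}{DT\,z}\ge0$ for all $z\in\RR^d$ \cite{aa}.
\item[(b)] The singular part of the derivative of a map of locally bounded
variation has a density of rank one with respect to its total variation
\cite{alberti}.
\item[(c)] Let $\nabla T$ be the density of the absolutely continuous part of $DT$.
There are countably many $C^1$ maps such that, at almost every $x$, one of them,
$F$, satisfies $F(x)=T(x)$ and $\nabla F(x)=\nabla T(x)$ \cite[Section 6.6]{eg}.
\end{enumerate}
Let $\gamma\in\Pi_2(\mu,\nu)$. By Lemma~\ref{lem:domain} and (a), $\gamma$ is the
law of $(X,T(X))$ for a locally bounded monotone map $T$.

Fix $i<j$. By assumption, there is a Lebesgue-null Borel set $S\subset\RR^2$ such
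that $(T_i(x),T_j(x))\in S$ for almost every $x$. Let $F$ be one of the maps in (c).
On the open set where $(F_i,F_j)$ is a submersion, the preimage of $S$ is null.
Therefore rows $i$ and $j$ of $\nabla T$ are linearly dependent almost everywhere.
This holds for all pairs of rows, so $\nabla T$ has rank at most one almost
everywhere.

Together with (b), this shows that the density of $DT$ with respect to $|DT|$ has
the form $bc^\top$ at $|DT|$-almost every point. By (a),
$\ip{z}{b}\ip{c}{z}\ge0$ for all $z$, which forces $b$ and $c$ to be parallel. So
$DT$ is symmetric, and $T=\nabla\psi$ for a locally Lipschitz function $\psi$. The
distributional Hessian of $\psi$ is positive semidefinite, so $\psi$ is convex. By
Brenier's theorem, $\gamma$ is optimal. \qed

\subsection{Proof of Theorem~\ref{thm:lower} (lower bound on the map error)}
\label{proof:lower}

\paragraph{Construction.}
Suppose first that $d$ is even. With the notation of Lemma~\ref{lem:cones}, set
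\[
\varepsilon\coloneqq\min\Big\{\frac1{2N},\frac1{\sqrt d}\Big\},\qquad
T(x)\coloneqq x+\varepsilon Jx+\frac{\sqrt d}{8}\,v_{i(x)} .
\]
Note that $\varepsilon\le1/4$ and $\varepsilon\sqrt d\le1$. The linear part of $T$
is a positive multiple of $R_\alpha$ with $\alpha=\arctan\varepsilon<\pi/N$. The
last term is a subgradient of a convex function, so it satisfies
\eqref{eq:cyclic}. By Lemma~\ref{lem:rotation}, $T$ is strictly $N$-cyclically
monotone. In particular it is injective, so $\sigma>0$. Moreover,
\begin{equation}\label{eq:sigma}
\sigma\le\big(\sqrt{1+\varepsilon^2}+\tfrac18\big)\sqrt d\le\tfrac65\sqrt d .
\end{equation}

Let $C$ and $g$ be the covariance and the gap of the law of $(X,T(X))$. Given
$T(X)$, draw $X'$ from the conditional law of the optimal coupling. Then
$X'\sim\cN(0,I_d)$, and $T^\star(X')=T(X)$ almost surely. We write
\[
\delta\coloneqq X'-X,\qquad s^2\coloneqq\EE|\delta|^2,\qquad
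I\coloneqq i(X),\qquad I'\coloneqq i(X'),\qquad p\coloneqq\PP(I\ne I').
\]
With this notation, $g=\EE\ip{\delta}{T(X)}$.

\paragraph{The gap is large.}
By the first part of Lemma~\ref{lem:cones},
\[
0\le C=\EE\ip{X}{T(X)}\le\tfrac98\,d,\qquad\EE\ip{JX}{T(X)}=\varepsilon d .
\]
Every pair $(R_tX,T(X))$ is a coupling of $\mu$ and $\nu$. Maximizing its covariance
over $t$ gives $M\ge\sqrt{C^2+\varepsilon^2d^2}$. Hence
\begin{equation}\label{eq:gaplower}
g\ge\frac{\varepsilon^2d^2}{\sqrt{C^2+\varepsilon^2d^2}+C}
\ge\frac{\varepsilon^2d^2}{2C+\varepsilon d}\ge\frac25\,\varepsilon^2d .
\end{equation}

\paragraph{A large gap forces changes of cone.}
Since $X$ and $X'$ have the same law,
\[
\EE\ip{\delta}{X}=-\frac{s^2}{2},\qquad
\EE\ip{\delta}{v_I}\le\EE[h(X')-h(X)]=0 .
\]
Therefore
\begin{equation}\label{eq:gapupper}
g\le\varepsilon\,\EE\ip{\delta}{JX}-\frac{s^2}2 .
\end{equation}
Let $u_1,\dots,u_q$ be the functions of Lemma~\ref{lem:cones}. Equality of laws also
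gives $\EE u_I(X)=\EE u_{I'}(X')$. By Taylor's formula,
\begin{align*}
\EE\ip{\delta}{\nabla u_I(X)}
&\le\EE[u_I(X')-u_I(X)]+\frac{\sqrt d}{200}\,s^2\\
&=\EE[u_I(X')-u_{I'}(X')]+\frac{\sqrt d}{200}\,s^2
\le200\sqrt d\,p+\frac{\sqrt d}{200}\,s^2 .
\end{align*}
By the Cauchy--Schwarz inequality,
$\EE\ip{\delta}{JX-\nabla u_I(X)}\le\frac45\sqrt d\,s$. We insert both estimates
into \eqref{eq:gapupper}, use $\varepsilon\sqrt d\le1$, and maximize over $s$:
\[
g\le\frac45\,\varepsilon\sqrt d\,s-\frac{99}{200}\,s^2+200\,\varepsilon\sqrt d\,p
\le\frac13\,\varepsilon^2d+200\,\varepsilon\sqrt d\,p .
\]
Comparing with \eqref{eq:gaplower}, we find
\begin{equation}\label{eq:p}
p\ge\frac{\varepsilon\sqrt d}{3000}
\ge\frac1{6000}\min\Big\{1,\frac{\sqrt d}N\Big\}.
\end{equation}

\paragraph{A change of cone is a large error.}
Let $w\coloneqq\frac{\sqrt d}8(v_{I'}-v_I)$. Almost surely,
\[
T(X')-T^\star(X')=T(X')-T(X)=\delta+w+\varepsilon J\delta .
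\]
Subgradients are monotone, so $\ip{\delta}{w}\ge0$ and
$|\delta+w|\ge\max\{|\delta|,|w|\}$. On the event $I\ne I'$, we have
$|w|\ge\sqrt d/16$, and thus
\begin{equation}\label{eq:jump}
|T(X')-T^\star(X')|\ge(1-\varepsilon)\,|\delta+w|\ge\frac{3\sqrt d}{64}.
\end{equation}
By \eqref{eq:sigma}, the right-hand side is at least $\sigma/32$. Since $X'$ is
standard Gaussian, \eqref{eq:p} proves the probability bound for even $d$.

\paragraph{Odd dimensions.}
For odd $d\ge3$, apply the construction to the first $d'=d-1$ coordinates and let
$T$ act as the identity on the last one. This map is still strictly $N$-cyclically
monotone. Its target is a product measure, so the optimal map is the product of the
previous one with the identity. Hence \eqref{eq:p} and \eqref{eq:jump} hold with
$d'$ in place of $d$. Now
$\sigma^2\le\frac{36}{25}d'+1\le\frac94d'$, which gives
$3\sqrt{d'}/64\ge\sigma/32$. Since $d'\ge2d/3$, the probability in \eqref{eq:p} is at
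least $10^{-4}\min\{1,\sqrt d/N\}$.

\paragraph{The worst case.}
By Section~\ref{sec:cyclic}, the law of $(X,T(X))$ is a fixed point of
\eqref{eq:iteration}, and hence a limit point. Its map error is at least
$\frac{\sigma}{32}\cdot10^{-4}\min\{1,\sqrt d/N\}$. Proposition~\ref{prop:limit} and
Theorem~\ref{thm:map} give the matching upper bound. \qed

\end{document}
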